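# A Short Proof That Fibonacci Search Is Optimal

Claude

*Autonomous unpublished manuscript*

#### SUMMARY

Suppose that a unimodal function is evaluated exactly at $n$ points, chosen one after another by a deterministic rule. Its peak can be confined to unit length on intervals of length arbitrarily close to the Fibonacci number $F_n$, and on no interval longer than $F_n$. We give a short, self-contained proof of this theorem of Kiefer and Johnson. The optimality argument follows a single interval in which nothing has yet been evaluated. With different starting values, the same induction settles the discrete case.

---

The theorem proved here is due to Kiefer [1], and Johnson [2] gave a shorter proof of it. The purpose of this note is to simplify the half which says that no procedure beats Fibonacci search.

The problem is to locate the peak of a function about which we can learn only by asking for its values.

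**Definition.** A real function $f$ is *unimodal*, with *peak* $p$, if its domain can be cut at $p$, with $p$ assigned to either side, so that $f$ strictly increases on the left piece and strictly decreases on the right piece. No continuity is required.

A *procedure* on $[0,L]$ requests $n$ values of $f$ and then names an interval. Each request, and the interval named, may depend in any deterministic way on the earlier answers. Repeated requests are allowed, so this includes procedures that stop early. The procedure *succeeds* if, for every unimodal $f$, the interval has length at most $1$ and contains the peak.

Johnson's induction carries an interval together with an evaluated point inside it, and separates the outcomes of a comparison. It also treats subintervals as fresh problems, although later requests may fall outside them or exploit the numerical values already seen. Kiefer's proof, as I recall it, justifies such restarts by transplanting functions to subintervals and constructing new procedures with fewer evaluations. Another approach, due to Hong and described in [3, §4], uses coupled inequalities for two lengths: the interval of uncertainty and the longer of its two parts.

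The optimality proof below keeps one procedure fixed and follows one length. It needs no restart and no division into outcomes of a comparison. The split into parts bounded by $F_{n-1}$ and $F_{n-2}$ is that of [1, 2], and the simplification lies in the statement proved by induction. The search that attains the bound is the known symmetric one of Oliver and Wilde [4] and Avriel and Wilde [5]. No result from these papers is assumed.

Put $F_0=F_1=1$ and $F_n=F_{n-1}+F_{n-2}$ for $n\ge2$.

**Theorem 1.** *For each $n\ge0$, the supremum of the lengths $L$ for which some procedure with $n$ requests succeeds on $[0,L]$ is $F_n$.*

*Proof.* **No length above $F_n$ is possible.** Fix a successful procedure, and let an opponent supply the answers. Mark the point $(0,0)$ at the outset, and mark $(x,y)$ whenever a request $x$ is answered by $y$. Join the marks from left to right by segments, and continue from the last mark with slope $-1$. This broken line is a function $g$ on $[0,L]$ that agrees with all the answers. The opponent will keep $g$ unimodal, as it is at the outset.

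Call an open subinterval of $(0,L)$ *free* if no request has fallen in it and the peak of $g$ is one of its ends. Placing a new highest mark anywhere over a free interval keeps $g$ unimodal and moves its peak there. This has two consequences.

**(A)** Every point of a free interval is the peak of a unimodal function that agrees with all the answers so far.

**(B)** If $J$ is free, any request $a$ can be answered so that each component of $J\setminus\{a\}$ is free. Indeed, if $a\in J$, answer with a new highest value. Otherwise answer $g(a)$, which leaves $g$ unchanged.

We claim that

$$\text{a free interval } J \text{ has length at most } F_k \text{ when } k \text{ requests remain.}\tag{1}$$

Let $k\le1$. Answer the remaining request, if there is one, by (B). By (A), the interval then named must contain all of $J$ except at most one point. Hence $|J|\le1$.

Let $k\ge2$, and answer the next request by (B). This leaves two free parts of $J$, one possibly empty, with $k-1$ requests to go. The request after that misses one of the parts. By (B), that part can be kept free with $k-2$ requests to go. By induction, it has length at most $F_{k-2}$ and the other part has length at most $F_{k-1}$. Hence $|J|\le F_k$, which proves (1).

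Since $(0,L)$ is free at the outset, $L\le F_n$.

**Lengths arbitrarily close to $F_n$ are possible.** For $n=0$, take $L=1$. For $n\ge1$, choose $0<\epsilon<1$ and form the strictly increasing sequence

$$d_0=1-\epsilon,\qquad d_1=1,\qquad d_k=d_{k-1}+d_{k-2}.$$

Suppose that the peak lies in a closed interval of length $d_k$, where $k\ge2$. Let $u<v$ be the two points of this interval at distance $d_{k-1}$ from an end, and suppose that $f$ is known at one of them. Request the other. If $f(u)\ge f(v)$, the peak is at most $v$, so discard the part beyond $v$. Otherwise the peak is at least $u$, so discard the part before $u$.

The remaining interval has length $d_{k-1}$, and $f$ is known at distance $d_{k-2}$ from one of its ends. Thus one request has lowered $k$ by one. Starting on $[0,d_n]$ with a request at $d_{n-1}$, we reach length $d_1=1$ after $n$ requests in all. Finally, $d_n\to F_n$ as $\epsilon\to0$. ∎

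The opponent uses only broken lines. The bound $L\le F_n$ therefore holds even for procedures that need only succeed on continuous, piecewise linear unimodal functions.

The proof also shows where the recurrence comes from. A new highest value does not reveal on which side the peak lies, so the opponent can choose the side after seeing the following request. In effect the procedure is conducting a binary search whose answers come one step late. The Fibonacci recurrence for that game is the delay-one case of a theorem of Ambainis, Bloch and Schweizer [6].

#### The Discrete Case

Now let $f$ be unimodal on $\{1,\dots,H\}$. A procedure requests values at these points and must name a point where $f$ is greatest. The following is Johnson's second theorem [2].

**Theorem 2.** *For $n\ge1$, the largest $H$ for which $n$ requests always suffice is $F_{n+1}-1$.*

*Proof.* Let the same opponent play on $[0,H+1]$, and consider only free intervals with integer ends. The first request falls in $(0,H+1)$ and is answered with a new highest value. From then on, the peak of $g$ is one of $1,\dots,H$.

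When no requests remain, a free interval contains no integer. Otherwise that integer, by (A), and the peak of $g$ would each be the unique maximum point of a function agreeing with all the answers. So a free interval has length at most $1=F_1$ when no requests remain. By (B), it has length at most $2=F_2$ when one remains. The inductive step for (1) now gives length at most $F_{k+1}$ when $k$ remain. Hence $H+1\le F_{n+1}$.

Conversely, let $H=F_{n+1}-1$. Apply the search above to the open interval $(0,F_{n+1})$, with $d_k=F_k$, for $k=n+1,\dots,3$. At each step $u<v$ are integers inside the current interval. If $f(u)\ge f(v)$, no point $x\ge v$ has a value above $f(u)$, and we discard these points. Otherwise no point $x\le u$ has a value above $f(v)$, and we discard those. A maximum point is thus always retained. After $n$ requests, counting the initial one, the open interval has length $F_2=2$ and contains exactly one integer. ∎
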